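# DIOPHANTINE RESONANCE LIMITS THE STEP SIZE OF DEGREE-BASED GRADIENT TRACKING OVER UNBALANCED GRAPHS

Claude

*Autonomous unpublished manuscript*

The distributed optimization algorithm of Cheng and Liang replaces Push-Sum by weights computed from in-degrees and out-degrees. It has a constant step size and a mixing parameter $\rho\in(0,1)$, and its convergence theorem allows step sizes that are quadratic in the gap of the mixing matrices. We determine how far this can be improved for smooth strongly convex costs, with the gap $\gamma$ measured in the Perron-weighted norms. On an explicit unbalanced torus with $2N^2$ agents and $\gamma\asymp N^{-2}$, for fixed $\rho$ and large $N$, the largest valid step size has order $N^{-2}\min_{q\ge1}\{q\operatorname{dist}(q\rho,\mathbb Z)+q^3/N\}$. It is therefore of order $\gamma$ exactly when $\rho$ is badly approximable, and of order $\gamma^{3/2}$ exactly when $\rho$ is rational. We then construct bounded-degree graphs on which no choice of $\rho$ admits a step size of order larger than $\gamma^{3/2}$. This order is attained on every strongly connected graph whose Perron vectors have bounded skewness.

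*Keywords:* distributed optimization, unbalanced graph, surplus-based consensus, step size, lower bound, Diophantine approximation

*Classification:* 90C25, 68W15, 11J82

## 1. INTRODUCTION

Gradient tracking allows a network of agents to minimize a sum of strongly convex functions at a linear rate. Over an unbalanced graph, it can be combined with Push-Sum [13], or it can use one row stochastic and one column stochastic matrix, as in the AB/Push-Pull method [14, 17]. Cheng and Liang [5] studied a method of the second kind whose weights depend only on the degrees and on a free parameter $\rho\in(0,1)$. They observed that it contains the surplus-based consensus algorithm of Cai and Ishii [4], and they singled out the range of valid step sizes as the difficulty caused by mixing two different matrices [5, Remark 3.12].

The range given in [5, Theorem 3.11] is proportional to the square of a contraction gap. To our knowledge, the other general guarantees for two matrices, such as [11, 12, 14, 17], also give step sizes of order at most $\gamma^2$ when both gaps have order $\gamma$. For the surplus-based algorithm, [4] gives a bound that is exponentially small in the network size, and better bounds for special topologies. More is known for a single doubly stochastic matrix. Refined and exact worst-case rates are obtained in [8, 15]. Alghunaim, Cai and Sayed [1] treat complex spectra, and their Lemma 7 yields a network gain of order $\gamma^{-3/2}$ for lazy normal matrices. These sharper results do not cover the interaction of two different matrices.

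On an unbalanced graph, the two matrices may transport information in different directions. A wave that has nearly the same frequency under both of them is then amplified, even by a very small step size, and $\rho$ decides which waves these are. This leads to two contributions. First, on a torus with degrees at most three, we determine the largest step size and the best rate for every fixed $\rho$, up to constant factors. Both depend on how well $\rho$ is approximated by rationals (Theorem 3.6). Small denominators are classical in dynamics [2], but we know of no earlier appearance in distributed optimization. Second, we construct graphs with degrees at most six that resonate for all $\rho$ at once (Theorem 3.8). Together with a general convergence bound, this shows that the best exponent of $\gamma$ attainable by tuning both parameters is $3/2$.

Section 2 fixes the notation and the problem. Section 3 constructs the graphs and proves the main results. Section 4 works out an example and Section 5 concludes. The lemmas are proved in the Appendix.

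## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|x\|_{\mathbb Z}=\operatorname{dist}(x,\mathbb Z)$. For a positive vector $p$, the inner product $\langle\mathbf x,\mathbf y\rangle_p=\sum_ip_ix_i\bar y_i$ has norm $\|\cdot\|_p$, and $1/p$ is taken entrywise. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise.

A number $\rho$ is *badly approximable* if $\inf_{q\ge1}q\|q\rho\|_{\mathbb Z}>0$, where $q$ runs over the integers. The *irrationality exponent* of an irrational $\rho$ is the supremum of the $t$ such that $\|q\rho\|_{\mathbb Z}\le q^{1-t}$ for infinitely many $q$. Its set of values is $[2,\infty]$, see [3].

### 2.2. Graph theory

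Consider a strongly connected digraph on $n\ge2$ nodes without self-loops. Put $A_{ij}=1$ if $j$ sends to $i$, and $A_{ij}=0$ otherwise. With the diagonal in-degree and out-degree matrices $D_{\rm i},D_{\rm o}$, define

$$P=D_{\rm i}^{-1}A,\qquad \Phi=(1-\rho)I+\rho P,\qquad \Psi=(I+A)(I+D_{\rm o})^{-1}.$$

Let $\pi$ and $v$ be the probability vectors with $\pi^\top P=\pi^\top$ and $\Psi v=v$. Their overlap and skewness (cf. [10, 11]) are

$$\theta=n\pi^\top v,\qquad \chi=\Big(\frac{\max\pi_i}{\min\pi_i}\cdot\frac{\max v_i}{\min v_i}\Big)^{1/2}.$$

A row stochastic matrix $W$ with stationary distribution $p$ has the Dirichlet form

$$\mathcal E_W(\mathbf x)=\operatorname{Re}\langle(I-W)\mathbf x,\mathbf x\rangle_p=\tfrac12\sum_{i,j}p_iW_{ij}|x_i-x_j|^2 .$$

If its diagonal entries are at least $\delta\in(0,1)$, then $W=\delta I+(1-\delta)W'$ with $\|W'\|_p\le1$. Expanding the square gives the standard inequality

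$$\|W\mathbf x\|_p^2\le\|\mathbf x\|_p^2-2\delta\,\mathcal E_W(\mathbf x).\tag{1}$$

The *gap* of the graph is $\gamma=\min\{\gamma_1,\gamma_2\}\in(0,1]$, where

$$\gamma_1=\min\{\mathcal E_P(\mathbf x):\pi^\top\mathbf x=0,\ \|\mathbf x\|_\pi=1\},\qquad \gamma_2=1-\|\Psi-v\mathbf 1^\top\|_{1/v}.$$

It does not depend on $\rho$. By (1) and a Rayleigh quotient,

$$\rho(1-\rho)\gamma_1\le1-\|\Phi-\mathbf 1\pi^\top\|_\pi\le\rho\gamma_1.\tag{2}$$

Thus $\gamma$ plays the role of $1-\bar\delta$ in [5]. That paper uses an unweighted seminorm, whereas the weighted norms give a positive gap on every strongly connected graph.

### 2.3. Problem formulation

Each $f_i:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $\kappa=L/\mu$, and let $x^*$ minimize $\sum_if_i$. The algorithm of [5] is

$$\mathbf x^{t+1}=\Phi\mathbf x^t+\alpha\mathbf g^t,\qquad \mathbf g^{t+1}=\Psi\mathbf g^t-\nabla f(\mathbf x^{t+1})+\nabla f(\mathbf x^t),\qquad \mathbf g^0=-\nabla f(\mathbf x^0),\tag{3}$$

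where $\nabla f$ stacks the local gradients and Kronecker factors $I_m$ are omitted. This is equation (10) of [5], with $\Phi$ as in its step (S1) and with the out-degree weights placed so that $\Psi$ is column stochastic, as required there. Define

$$\Lambda(\alpha,\rho)=\sup\ \limsup_{t\to\infty}\|\mathbf x^t-\mathbf 1\otimes x^*\|^{1/t},$$

where the supremum is over all $m$, all such costs and all $\mathbf x^0$. We study the largest valid step size and the best rate,

$$\alpha^*(\rho)=\sup\{\alpha>0:\Lambda(\alpha,\rho)<1\},\qquad \Lambda^*(\rho)=\inf_{\alpha>0}\Lambda(\alpha,\rho).$$

The valid step sizes are not assumed to form an interval.

### 2.4. Small gain theory

Put $\lambda_0=1-\rho(1-\rho)\gamma/2$. By (2), the reduced resolvents

$$R(z)=(zI-\Phi)^{-1}(I-\mathbf 1\pi^\top),\qquad S(z)=(zI-\Psi)^{-1}(I-v\mathbf 1^\top)$$

are analytic for $|z|\ge\lambda_0$. Moreover,

$$(z-1)(zI-\Phi)^{-1}(zI-\Psi)^{-1}=\frac{\theta\,\mathbf 1\mathbf 1^\top}{n(z-1)}+E(z),\qquad E=\mathbf 1\pi^\top S+Rv\mathbf 1^\top+(z-1)RS.\tag{4}$$

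Let $\Gamma=\sup_{|z|\ge\lambda_0}\|E(z)\|$. By the maximum principle, this supremum is attained on $|z|=\lambda_0$. The next lemma is a form of the classical circle criterion with exponential weights, in the spirit of [9].

**Lemma 2.1.** If $\alpha L\big(\Gamma+\frac{\theta}{1-\lambda_0}\big)\le\frac18$, then $\Lambda(\alpha,\rho)\le1-\alpha\theta\mu/16$.

## 3. MAIN RESULTS

### 3.1. Two-layer graphs

Let $X$ be a $d$-regular undirected graph with node set $H$. We allow two cases: $X$ is a single node and $d=0$, or $d=3$ and the second smallest Laplacian eigenvalue of $X$ is at least $1/10$. The second kind exists for every large even $|H|$. Indeed, by Friedman's theorem [6], for each $\epsilon>0$ the second adjacency eigenvalue of a random cubic graph is at most $2\sqrt2+\epsilon$ with probability tending to one.

Let $a,b:H\to\mathbb Z^r$ be such that $0,a(h),b(h)$ are distinct modulo $N$ for each $h$. The *two-layer graph* has nodes $(u,h,l)\in\mathbb Z_N^r\times H\times\{1,2\}$ and edges

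$$\begin{aligned}
(u,h,1)&\to(u+a(h),h,1),\quad(u-a(h),h,2),\quad(u-b(h),h,2),\\
(u,h,2)&\to(u+b(h),h,2),\quad(u,h,1),\\
(u,h,l)&\to(u,h',l)\quad\text{for every neighbor $h'$ of $h$ in $X$.}
\end{aligned}$$

Layer 1 has in-degree $d+2$ and out-degree $d+3$, and in layer 2 these are reversed. The *torus* $\mathcal T_N$ is the case $d=0$, $r=2$, $a=(1,0)$, $b=(0,1)$.

For a frequency $\omega=2\pi k/N$ with $k\in\mathbb Z^r$, the vectors $x(u,h,l)=e^{\mathrm i\omega\cdot u}y(h,l)$ form an invariant subspace of $A$. Frequencies that differ modulo $2\pi$ give orthogonal subspaces, also in the weighted inner products, and these subspaces span $\mathbb C^n$. On the profile $\mathbf y$, the matrix $A$ acts as the adjacency matrix of $X$ in each layer plus the blocks

$$\begin{bmatrix}e^{-\mathrm i\omega\cdot a(h)}&1\\ e^{\mathrm i\omega\cdot a(h)}+e^{\mathrm i\omega\cdot b(h)}&e^{-\mathrm i\omega\cdot b(h)}\end{bmatrix},\qquad h\in H.\tag{5}$$

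Write $P_\omega,\Phi_\omega,\Psi_\omega$ for the restrictions of $P,\Phi,\Psi$, and put

$$w(\omega)=\frac1{|H|}\sum_{h\in H}\big(|1-e^{\mathrm i\omega\cdot a(h)}|^2+|1-e^{\mathrm i\omega\cdot b(h)}|^2\big).$$

We always assume that $w(\omega)>0$ for $\omega\not\equiv0\pmod{2\pi}$.

**Lemma 3.1.** A two-layer graph is strongly connected, with $\chi<2$, $0.9<\theta<1$ and $\gamma\asymp\min_{\omega\not\equiv0}w(\omega)$. For $\omega\not\equiv0$,

$$\|\Phi_\omega\|_\pi\le1-c\rho(1-\rho)w(\omega),\qquad\|\Psi_\omega\|_{1/v}\le1-cw(\omega).\tag{6}$$

In particular, $\mathcal T_N$ has $\gamma\asymp N^{-2}$.

### 3.2. Connection with the surplus-based method

Take $f_i(x)=\frac{\hat\mu}2(x-x_i^\circ)^2$ with $\hat\mu\in[\mu,L]$. As noted in [5], after rescaling $\mathbf g$, (3) becomes the surplus-based iteration of [4] with gain $\varepsilon=\alpha\hat\mu$. Its characteristic equation is

$$\det\big[(zI-\Psi)(zI-\Phi)+\varepsilon(z-1)I\big]=0.\tag{7}$$

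All our negative results use only these costs.

**Lemma 3.2.** Every root $z\ne1$ of (7) satisfies $|z|\le\Lambda(\alpha,\rho)$. On a two-layer graph, $\Lambda(\alpha,\rho)\ge1-C\alpha\mu$ for all $\alpha>0$ and $\rho\in(0,1)$.

### 3.3. Step size analysis

*1) The two waves.* We say that $\omega$ has *size at most* $\eta$ if $|\omega\cdot a(h)|\le\eta$ and $|\omega\cdot b(h)|\le\eta$ for all $h$. With $\bar a,\bar b$ the averages over $H$, define

$$\nu_1=\frac{\omega\cdot\bar a}{3d+7},\qquad\nu_2=\frac{\omega\cdot\bar b}{3d+10},\qquad\Delta=\nu_2-\rho\nu_1.$$

**Lemma 3.3.** Let $\omega$ have size at most $\eta$, where $\eta$ is below a small absolute constant. Put $M_1=I-P_\omega$ and $M_2=I-\Psi_\omega$. Then $M_j$ has a simple eigenvalue

$$\ell_j=\mathrm i\nu_j+O(\eta^2)$$

with spectral projection $\Pi_j=\mathbf r_j\mathbf s_j^\top$, where $\|\mathbf r_j\|,\|\mathbf s_j\|=O(1)$ and $(\mathbf s_1^\top\mathbf r_2)(\mathbf s_2^\top\mathbf r_1)=\theta+O(\eta)$. The matrix $R_j(\sigma)=(\sigma I+M_j)^{-1}(I-\Pi_j)$ is analytic and $O(1)$ on a disc $|\sigma|\le c$.

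Thus $\Phi$ moves long waves along $\bar a$, while $\Psi$ moves them along $\bar b$. The number $\Delta$ is the difference of the two temporal frequencies.

*2) Resonance.* A small $\Delta$ forces divergence for all step sizes above a small threshold.

**Lemma 3.4.** For every $c_0\in(0,1)$ there are $K,\eta_0>0$ such that the following holds on every two-layer graph and for every $\rho\in(0,1)$. Suppose that $\omega$ has size at most $\eta\in(0,\eta_0]$, that $\nu_1\ge c_0\eta$, and that either $\nu_2\ge c_0\eta$ or $\Delta\ge K\eta^2$. Then

$$\Lambda(\alpha,\rho)>1\qquad\text{whenever}\qquad\alpha L\ge K\eta(|\Delta|+\eta^2).$$

The underlying mechanism is known from Whitham's wave hierarchies [16]: a damping term destabilizes two waves that travel in the same direction. The lemma shows when this growth overcomes the dissipation of the network.

*3) A bound for all graphs.* The next proposition is the benchmark for our lower bounds. It extends the spectral estimate of [1] to two different, possibly nonnormal matrices by using the numerical range.

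**Proposition 3.5.** On every strongly connected graph, $\Lambda(\alpha,\rho)\le1-\alpha\theta\mu/16$ whenever $0<\alpha L\le\rho(1-\rho)\gamma^{3/2}/(100\chi)$.

*Proof.* Let $|z|\ge\lambda_0$, $\pi^\top\mathbf x=0$ and $\|\mathbf x\|_\pi=1$. Put $e=\mathcal E_P(\mathbf x)\ge\gamma$ and $\phi=\langle\Phi\mathbf x,\mathbf x\rangle_\pi$. By (1), $|\phi|\le1-\rho(1-\rho)e$, so

$$\|(zI-\Phi)\mathbf x\|_\pi\ge|z-\phi|\ge\rho(1-\rho)e/2.$$

Since $|\langle P\mathbf x,\mathbf x\rangle_\pi|\le1$, we also have $|1-\phi|\le\rho\sqrt{2e}$. Hence

$$|z-1|\le|z-\phi|\Big(1+\frac{2\sqrt2}{(1-\rho)\sqrt e}\Big).$$

These inequalities and the definition of $\gamma_2$ give

$$\|R\|_\pi\le\frac2{\rho(1-\rho)\gamma},\qquad\|(z-1)R\|_\pi\le\frac4{(1-\rho)\sqrt\gamma},\qquad\|S\|_{1/v}\le\frac2\gamma.\tag{8}$$

The projections $\mathbf 1\pi^\top$ and $v\mathbf 1^\top$ have norm one in $\|\cdot\|_\pi$ and $\|\cdot\|_{1/v}$ respectively. Passing to Euclidean norms costs a factor $\chi$ in each term of $E$, and likewise $\theta=\|\mathbf 1\pi^\top v\mathbf 1^\top\|\le\chi$. Therefore

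$$\Gamma+\frac\theta{1-\lambda_0}\le\chi\Big(\frac2\gamma+\frac4{\rho(1-\rho)\gamma}+\frac8{(1-\rho)\gamma^{3/2}}\Big)\le\frac{12.5\,\chi}{\rho(1-\rho)\gamma^{3/2}},$$

and Lemma 2.1 applies. □

*4) The torus.* Define

$$\mathcal D_N(\rho)=\min_{q\in\mathbb N^+}\Big\{q\|q\rho\|_{\mathbb Z}+\frac{q^3}N\Big\}.$$

Note that $1/N\le\mathcal D_N(\rho)\le1$ for $N\ge2$.

**Theorem 3.6.** Let $\mathcal I\subset(0,1)$ be compact. There are $c,C,N_0$, depending only on $\mathcal I$, such that on $\mathcal T_N$, for $N\ge N_0$ and $\rho\in\mathcal I$,

(a) $\Lambda(\alpha,\rho)\le1-\alpha\mu/18$ if $0<\alpha L\le c\,\mathcal D_N(\rho)/N^2$;

(b) $\Lambda(\alpha,\rho)>1$ if $\alpha L\ge C\,\mathcal D_N(\rho)/N^2$.

Consequently,

$$\alpha^*(\rho)\asymp\frac{\mathcal D_N(\rho)}{LN^2},\qquad1-\Lambda^*(\rho)\asymp\frac{\mathcal D_N(\rho)}{\kappa N^2}.\tag{9}$$

*Proof.* Constants in this proof depend on $\mathcal I$. On the torus, $\nu_1=\omega_1/7$ and $\nu_2=\omega_2/10$.

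(a) The norm of $E(z)$ is the largest norm of its $2\times2$ Fourier blocks $E_\omega(z)$. Let $|z|=\lambda_0$, take $\omega\in[-\pi,\pi]^2$, and put $\eta=\max\{|\omega_1|,|\omega_2|\}$.

The eigenvalues of $\Phi_0$ and $\Psi_0$ other than 1 are $1-7\rho/6$ and $1/6$. Hence $\|E_0(z)\|\le C$ for large $N$.

For $\omega\ne0$ we have $E_\omega=(z-1)(zI-\Phi_\omega)^{-1}(zI-\Psi_\omega)^{-1}$ and $w(\omega)\asymp\eta^2$. Both norms in (6) are at most $1-c\eta^2$. By (2) and the definition of $\gamma$, they are also at most $1-2(1-\lambda_0)$. Averaging the two bounds, they are at most $\lambda_0-c\eta^2$. So for any fixed $\eta_1>0$, the blocks with $\eta\ge\eta_1$ are bounded by a constant.

Let $0<\eta<\eta_1$, with $\eta_1$ small. By Lemma 3.3, $\Phi_\omega$ and $\Psi_\omega$ have the eigenvalues $\phi=1-\rho\ell_1$ and $\psi=1-\ell_2$. Their traces show that the other eigenvalues are $1-7\rho/6+O(\eta)$ and $1/6+O(\eta)$. Cramer's rule gives

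$$\|E_\omega(z)\|\le\frac{C|z-1|}{|z-\phi|\,|z-\psi|}.$$

Let $m_-\le m_+$ be the two factors of the denominator. Then $m_-\ge c\eta^2$ and $|z-1|\le m_-+C\eta\le Cm_-/\eta$. Also $2m_+\ge|\phi-\psi|\ge|\Delta|-C\eta^2$, which together with $m_+\ge c\eta^2$ gives $m_+\ge c(|\Delta|+\eta^2)$. Thus

$$\|E_\omega(z)\|\le\frac C{\eta(|\Delta|+\eta^2)}.$$

Write $\omega=2\pi(k_1,k_2)/N$, so that $|\Delta|=\frac{2\pi}{70N}|7k_2-10k_1\rho|$. If $k_1\ne0$, put $q=10|k_1|$. Then $\eta\ge cq/N$ and $|\Delta|\ge c\|q\rho\|_{\mathbb Z}/N$. If $k_1=0$, then $\eta|\Delta|\ge c/N^2$. In both cases

$$\eta(|\Delta|+\eta^2)\ge c\,\mathcal D_N(\rho)/N^2.$$

Hence $\Gamma\le CN^2/\mathcal D_N(\rho)$. Since $\theta/(1-\lambda_0)\le CN^2$ and $\theta>0.9$, Lemma 2.1 proves (a).

(b) Let $q$ attain $\mathcal D_N(\rho)$, so that $q\le N^{1/3}$. Let $p$ be a positive integer nearest to $q\rho$. Then

$$q\rho/2\le p\le q,\qquad |p-q\rho|\le\|q\rho\|_{\mathbb Z}/\rho.$$

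The last inequality is clear if $q\rho\ge1/2$, and otherwise its right side equals $q\ge1$.

The frequency $\omega=2\pi(7q,10p)/N$ has size at most $\eta=20\pi q/N=O(N^{-2/3})$, and

$$\nu_1=\frac\eta{10},\qquad\nu_2=\frac{2\pi p}N\ge\frac{\rho\eta}{20},\qquad|\Delta|=\frac{2\pi}N|p-q\rho|.$$

Thus $\eta(|\Delta|+\eta^2)\le C\mathcal D_N(\rho)/N^2$, and Lemma 3.4 proves (b).

Finally, (9) follows from (a), (b) and Lemma 3.2. □

**Corollary 3.7.** Fix $\rho\in(0,1)$ and consider $\mathcal T_N$ as $N\to\infty$, with constants depending on $\rho$.

(a) $L\alpha^*(\rho)\asymp\gamma$ if $\rho$ is badly approximable, and $L\alpha^*(\rho)=o(\gamma)$ otherwise.

(b) $L\alpha^*(\rho)\asymp\gamma^{3/2}$ if and only if $\rho$ is rational.

(c) If $\rho$ is irrational with irrationality exponent $\tau$, then

$$\limsup_{N\to\infty}\frac{\log(L\alpha^*(\rho))}{\log\gamma}=\frac{3\tau}{2\tau+2},$$

which is read as $3/2$ for $\tau=\infty$. Every value in $[1,3/2]$ occurs.

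(d) If $\rho_N$ maximizes $\alpha^*$ on $\mathcal T_N$ up to a fixed factor, then every limit point of $(\rho_N)$ in $(0,1)$ is badly approximable.

*Proof.* The sequence $\mathcal D_N(\rho)$ decreases to $\inf_qq\|q\rho\|_{\mathbb Z}$, which gives (a). The sequence $N\mathcal D_N(\rho)=\min_q\{Nq\|q\rho\|_{\mathbb Z}+q^3\}$ is bounded exactly when some $\|q\rho\|_{\mathbb Z}$ vanishes, which gives (b).

For $t>\tau$ we have $q\|q\rho\|_{\mathbb Z}\ge c_tq^{2-t}$ for all $q$. Splitting at $q=N^{1/(t+1)}$ gives $\mathcal D_N\ge c_tN^{-(t-2)/(t+1)}$. For $0<t<\tau$, infinitely many $q$ satisfy $q\|q\rho\|_{\mathbb Z}\le q^{2-t}$, and $N=\lceil q^{t+1}\rceil$ then gives $\mathcal D_N\le2q^{2-t}$. Letting $t\to\tau$ and using $2+\frac{\tau-2}{\tau+1}=\frac{3\tau}{\tau+1}$ proves (c).

For (d), pass to a subsequence converging in $(0,1)$. Comparing $\rho_N$ with a fixed badly approximable number in (9) gives $q\|q\rho_N\|_{\mathbb Z}+q^3/N\ge c$ for all $q$. Now fix $q$ and let $N\to\infty$. □

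*5) Graphs that resonate for every $\rho$.* On the torus, a good choice of $\rho$ avoids resonance. On other graphs this is impossible, even when $\rho$ is chosen with full knowledge of the graph.

**Theorem 3.8.** There is a sequence of strongly connected unbalanced graphs, with degrees at most six, $\chi<2$, $\theta>0.9$ and $\gamma\to0$, on which

$$\Lambda(\alpha,\rho)>1\quad\text{for all }\rho\in(0,1)\text{ and all }\alpha\ge C\gamma^{3/2}/L.\tag{10}$$

On these graphs,

$$\sup_\rho\alpha^*(\rho)\asymp\frac{\gamma^{3/2}}L,\qquad1-\inf_\rho\Lambda^*(\rho)\asymp\frac{\gamma^{3/2}}\kappa.\tag{11}$$

Their size is superpolynomial in $1/\gamma$. For every $\epsilon>0$, there is also such a sequence of size polynomial in $1/\gamma$ on which (10) holds with $C_\epsilon\gamma^{3/2-\epsilon}$ in place of $C\gamma^{3/2}$.

*Proof.* Let $N$ be large and odd. Choose $t_1,\dots,t_J\in\{1,\dots,N\}$, one of them equal to $N$. Choose an integer $B\ge1$ such that every integer in $[0,N]$ is a sum of at most $B$ of the $t_j$, with repetitions allowed.

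Let $X$ be a cubic graph as in Section 3.1 on $H=\{-1,1\}^J\times\{1,\dots,N\}$. Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis of $\mathbb Z^{J+1}$. For $h=(\zeta,i)\in H$ put

$$a(h)=\mathbf e_0,\qquad b(h)=\sum_{j=1}^J\big(\zeta_j+2\cdot\mathbb 1_{\{i\le t_j\}}\big)\mathbf e_j.$$

The coefficients in $b(h)$ lie in $\{-1,1,3\}$, and the $j$th one has average $2t_j/N$.

We first compute the gap. Let $\omega=2\pi k/N\not\equiv0$. If $k_0\not\equiv0\pmod N$, then $w(\omega)\ge|1-e^{2\pi\mathrm i/N}|^2\ge16/N^2$. Otherwise $k_j\not\equiv0$ for some $j\ge1$. Flipping $\zeta_j$ changes $k\cdot b(h)$ by $\pm2k_j\not\equiv0$, since $N$ is odd. So $k\cdot b(h)\not\equiv0$ for at least half of all $h$, and $w(\omega)\ge8/N^2$. The choice $k=\mathbf e_0$ gives $w(\omega)\le4\pi^2/N^2$. By Lemma 3.1, $\gamma\asymp N^{-2}$.

Next fix any $\rho\in(0,1)$. Every integer $s\in[0,BN]$ can be written as $\sum_{j\ge1}k_jt_j$ with integers $k_j\ge0$ and $\sum_{j\ge1}k_j\le2B$. Put $k_0=B$. The resulting frequency has size at most $\eta=12\pi B/N$, and

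$$\nu_1=\frac\eta{96},\qquad\Delta=\frac{4\pi s}{19N^2}-\frac{\rho\eta}{96}.$$

As $s$ runs from $0$ to $BN$, the number $\Delta$ increases in steps smaller than $\eta^2$. It starts below zero and ends above $\eta/57-\eta/96>\eta/150$.

Take $K$ from Lemma 3.4 with $c_0=1/96$. If $B/N$ is below a small absolute constant, some $s$ gives $K\eta^2\le\Delta\le(K+1)\eta^2$. Lemma 3.4 then yields

$$\Lambda(\alpha,\rho)>1\quad\text{whenever}\quad\alpha L\ge K(K+2)\eta^3=CB^3/N^3.\tag{12}$$

Choosing $\{t_j\}=\{1,\dots,N\}$ and $B=1$ proves (10). Together with Lemma 3.2 and Proposition 3.5 at $\rho=1/2$, this proves (11).

For the last claim, fix an integer $p\ge2$ with $3/(2p)\le\epsilon$. Let $N=Q^p$ with $Q$ odd and large, $\{t_j\}=\{1,Q,\dots,Q^p\}$ and $B=pQ$. Then $n=2^{p+2}N^{p+3}$, and the threshold in (12) is $Cp^3N^{-3+3/p}\le C_\epsilon\gamma^{3/2-\epsilon}$. □

**Remark 3.9.** Neither phenomenon occurs when all in-degrees and out-degrees equal some $D$. Then $\Psi=(1-\rho_0)I+\rho_0P$ with $\rho_0=D/(D+1)$, and $(\rho_0-\rho)E=\rho_0S-\rho R$. By (8) and Lemma 2.1, for fixed $D$, every fixed $\rho\ne\rho_0$ allows step sizes of order $\gamma/L$.

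## 4. EXAMPLE

Consider $\mathcal T_N$, which has $n=2N^2$ agents. For $\rho=1/2$ and $N\ge14$, the minimum defining $\mathcal D_N$ is attained at $q=2$ and equals $8/N$.

For $\rho_g=(\sqrt5-1)/2$, let $p\le q$ be the integer nearest to $q\rho_g$. Then

$$1\le|p^2+pq-q^2|=|p-q\rho_g|\,(p+q+q\rho_g)\le3q\|q\rho_g\|_{\mathbb Z},$$

so $\mathcal D_N(\rho_g)\ge1/3$. Theorem 3.6 gives the following orders for large $n$.

| $\rho$ | $\alpha^*(\rho)$ | $1/(1-\Lambda^*(\rho))$ |
|---|---|---|
| $1/2$ | $n^{-3/2}/L$ | $\kappa n^{3/2}$ |
| $(\sqrt5-1)/2$ | $n^{-1}/L$ | $\kappa n$ |

The parameter need not be stored exactly. If $|\rho-\rho_g|\le N^{-2/3}/6$, then $q\|q\rho\|_{\mathbb Z}\ge1/6$ for all $q\le N^{1/3}$, so $\mathcal D_N(\rho)\ge1/6$. Hence $\frac23\log_2N+O(1)$ binary digits of $\rho_g$ suffice for the second row.

## 5. CONCLUSIONS

For the degree-based algorithm (3) with a constant step size, the quadratic dependence on the gap improves to the power $3/2$ when the skewness is bounded. No tuning of $\rho$ improves this power in general. On a simple unbalanced torus, tuning does help, and the gain is governed by the rational approximations of $\rho$. The lower bounds concern the iteration (3). We have not treated variants with varying parameters or additional variables.

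## APPENDIX

### Proof of Lemma 2.1

Translate so that $x^*=0$. Put $\mathbf y^t=\nabla f(\mathbf x^t)-\nabla f(0)$, and let $\bar y^t$ be its average over the agents. Taking formal $z$-transforms in (3) and using $\sum_i\nabla f_i(0)=0$ gives

$$\mathbf x(z)=z(zI-\Phi)^{-1}\big[\mathbf x^0-\alpha S(z)\nabla f(0)\big]-\alpha(z-1)(zI-\Phi)^{-1}(zI-\Psi)^{-1}\mathbf y(z).$$

In $|z|\ge\lambda_0$, the first term has at most a simple pole at 1, whose residue is a consensus vector. By (4) we can therefore write

$$\mathbf x^t=\mathbf 1\otimes\xi^t+\mathbf e^t,\qquad\xi^{t+1}=\xi^t-\alpha\theta\bar y^t,\qquad\mathbf e=\mathbf h-\alpha E\mathbf y.$$

Here $E$ acts as a causal filter, and $\sum_t\lambda_0^{-2t}\|\mathbf h^t\|^2<\infty$.

Let $\lambda=1-\alpha\theta\mu/16$, so that $\lambda\ge\lambda_0$ by hypothesis. Write $\|\mathbf y\|_T^2=\sum_{t=0}^T\lambda^{-2t}\|\mathbf y^t\|^2$. Below, $C_1,C_2$ denote numbers independent of $T$. Parseval's identity and causality give

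$$\|\mathbf e\|_T\le C_1+\alpha\Gamma\|\mathbf y\|_T\le C_1+\|\mathbf y\|_T/(8L).\tag{13}$$

Cocoercivity, strong convexity and the recursion for $\xi^t$ give

$$\frac{\|\mathbf y^t\|^2}{2L}+\frac\mu2\|\mathbf x^t\|^2\le\langle\mathbf y^t,\mathbf x^t\rangle=\frac{n(\|\xi^t\|^2-\|\xi^{t+1}\|^2)}{2\alpha\theta}+\frac{\alpha\theta n}2\|\bar y^t\|^2+\langle\mathbf y^t,\mathbf e^t\rangle.$$

Multiply by $\lambda^{-2t}$ and sum over $t\le T$. Use

$$\frac{1-\lambda^2}{2\alpha\theta}\le\frac\mu{16},\qquad n\|\xi^t\|^2\le2\|\mathbf x^t\|^2+2\|\mathbf e^t\|^2,\qquad n\|\bar y^t\|^2\le\|\mathbf y^t\|^2,\qquad\alpha\theta\le\frac1{8L},$$

together with $\langle\mathbf y^t,\mathbf e^t\rangle\le\|\mathbf y^t\|^2/(8L)+2L\|\mathbf e^t\|^2$. This yields

$$\frac{\|\mathbf y\|_T^2}{2L}+\frac\mu2\|\mathbf x\|_T^2\le C_2+\frac\mu8\|\mathbf x\|_T^2+\frac3{16L}\|\mathbf y\|_T^2+\frac{17L}8\|\mathbf e\|_T^2.$$

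By (13), the last term is at most $\frac{17}4LC_1^2+\frac{17}{256L}\|\mathbf y\|_T^2$. Since $\frac3{16}+\frac{17}{256}<\frac12$, the norms $\|\mathbf x\|_T$ are bounded. Hence $\|\mathbf x^t\|=O(\lambda^t)$. □

### Proof of Lemma 3.1

Substitution shows that $\pi^\top P=\pi^\top$ and $\Psi v=v$ hold for the vectors that are constant on each layer and have layer masses

$$\pi:\ \frac{(2(d+2),\ d+3)}{3d+7},\qquad v:\ \frac{(d+4,\ 2(d+3))}{3d+10}.\tag{14}$$

This gives $(\chi^2,\theta)=(2,\frac{34}{35})$ for $d=0$ and $(\frac{20}7,\frac{71}{76})$ for $d=3$.

Let $\mathcal Q(\mathbf x)=\sum_{j\to i}|x_i-x_j|^2$. This form splits over the frequencies. Write its value on $e^{\mathrm i\omega\cdot u}y(h,l)$ as $N^r\mathcal Q_\omega(\mathbf y)$, and decompose $\mathbf y=\xi\mathbf 1+\mathbf y'$ with $\mathbf y'\perp\mathbf 1$.

The edges that keep $u$ fixed form the Cartesian product of $X$ with an edge. Its Laplacian gap is at least $1/10$, so

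$$\mathcal Q_\omega(\mathbf y)\ge c\|\mathbf y'\|^2.\tag{15}$$

The edges that change $u$ and stay in one layer contribute

$$\sum_h\big(|1-e^{\mathrm i\omega\cdot a(h)}|^2|y(h,1)|^2+|1-e^{\mathrm i\omega\cdot b(h)}|^2|y(h,2)|^2\big).$$

Hence $|\xi|^2|H|\,w(\omega)\le2\mathcal Q_\omega(\mathbf y)+8\|\mathbf y'\|^2$. Together with (15) and $w\le8$, this gives

$$\mathcal Q_\omega(\mathbf y)\ge c\,w(\omega)\|\mathbf y\|^2,\qquad\text{while}\qquad\mathcal Q_\omega(\mathbf 1)=w(\omega)\|\mathbf 1\|^2.\tag{16}$$

So $\mathcal Q$ vanishes only on constants, and the graph is weakly connected. Since $P$ has a positive stationary vector, every node is recurrent, and the graph is strongly connected.

Let $V=\operatorname{diag}(v)$. The matrix $\Psi'=V^{-1}\Psi V$ is row stochastic, has stationary distribution $v$, and has diagonal entries at least $1/7$. The map $V^{-1}$ is an isometry from $\|\cdot\|_{1/v}$ to $\|\cdot\|_v$ and preserves each frequency.

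By (14), both $\mathcal E_P$ and $\mathcal E_{\Psi'}$ are comparable to $\mathcal Q/n$. Both $\|\cdot\|_\pi^2$ and $\|\cdot\|_v^2$ are comparable to $\|\cdot\|^2/n$, and so are the corresponding squared distances to the constants. Now (1) and (16) give (6). Adding (15) for $\omega\equiv0$ gives $\gamma\ge c\min_{\omega\not\equiv0}w(\omega)$. The equality in (16) gives the reverse bound. □

### Proof of Lemma 3.2

Let $\mathbf x\ne0$ lie in the kernel of the matrix in (7). Then $\mathbf x^t=z^t\mathbf x$ and $\mathbf g^t=z^t(zI-\Phi)\mathbf x/\alpha$ satisfy the two recursions in (3), and so do their real and imaginary parts. Any real pair $(\mathbf x^0,\mathbf g^0)$ is a valid initialization for suitable centers $x_i^\circ$.

The quantity $\mathbf 1^\top(\mathbf g^t+\hat\mu\mathbf x^t)$ is conserved and equals $n\hat\mu x^*$. Along the complex solution it is a multiple of $z^t$, so it vanishes because $z\ne1$. Thus $x^*=0$ for both real solutions, and one of them has rate $|z|$.

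On vectors that are constant on each layer, $I-P$ and $I-\Psi$ act as

$$\begin{bmatrix}\frac1{d+2}&-\frac1{d+2}\\-\frac2{d+3}&\frac2{d+3}\end{bmatrix},\qquad\begin{bmatrix}\frac2{d+4}&-\frac1{d+3}\\-\frac2{d+4}&\frac1{d+3}\end{bmatrix}.$$

These matrices are singular. Their traces $T_1,T_2$ and the trace $T_{12}$ of their product are positive constants. For $z=1+s$ and $\varepsilon=\alpha\mu$, the determinant (7) restricted to this subspace is $s\,p(s)$, where

$$p(s)=s(s+\rho T_1)(s+T_2)+\varepsilon\big(2s^2+(\rho T_1+T_2)s+\rho T_{12}\big)+\varepsilon^2s.$$

We have $p(0)=\varepsilon\rho T_{12}>0$ and $p'(0)\ge\rho T_1T_2$. The reciprocals of the three roots sum to $-p'(0)/p(0)$, so some root satisfies $0<|s|\le3\varepsilon T_{12}/(T_1T_2)$. The first part now gives $\Lambda\ge1-C\alpha\mu$. □

### Proof of Lemma 3.3

We use the perturbation theory of an isolated eigenvalue [7], with constants independent of $|H|$.

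First let $\omega=0$. In the appropriate weighted inner product, the orthogonal complement of the Perron vector is invariant under $M_j$. By (15), $\operatorname{Re}\langle M_j\mathbf y,\mathbf y\rangle\ge2c_1\|\mathbf y\|^2$ on this complement, for an absolute $c_1>0$. Hence $(\sigma I+M_j)^{-1}=O(1)$ on the circle $|\sigma|=c_1$.

By (5), passing from $0$ to $\omega$ changes $M_j$ by $O(\eta)$ in operator norm. By a Neumann series, the resolvent on the circle changes by $O(\eta)$. Let $\hat\pi,\hat v$ be the normalized Perron vectors of $P_0,\Psi_0$. Integrating the resolvent around the circle gives projections

$$\Pi_1=\mathbf 1\hat\pi^\top+O(\eta),\qquad\Pi_2=\hat v\mathbf 1^\top+O(\eta),$$

which have rank one for small $\eta$. The matrices $R_j$ are analytic inside the circle and bounded there by the maximum principle. Since $\Pi_1\Pi_2-\mathbf 1\hat\pi^\top\hat v\mathbf 1^\top$ has rank at most two and norm $O(\eta)$,

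$$(\mathbf s_1^\top\mathbf r_2)(\mathbf s_2^\top\mathbf r_1)=\operatorname{tr}(\Pi_1\Pi_2)=\theta+O(\eta).$$

Multiply $M_1\Pi_1\mathbf 1=\ell_1\Pi_1\mathbf 1$ by $\hat\pi^\top$, and $M_2\Pi_2\hat v=\ell_2\Pi_2\hat v$ by $\mathbf 1^\top$. As $\|\hat\pi\|\|\mathbf 1\|$ and $\|\hat v\|\|\mathbf 1\|$ are bounded, this gives

$$\ell_1=-\hat\pi^\top(P_\omega-P_0)\mathbf 1+O(\eta^2),\qquad\ell_2=-\mathbf 1^\top(\Psi_\omega-\Psi_0)\hat v+O(\eta^2).$$

To first order, the row sums of (5) change by $(-\mathrm i\omega\cdot a,\ \mathrm i\omega\cdot a)$, and its column sums change by $(\mathrm i\omega\cdot b,\ -\mathrm i\omega\cdot b)$. By (14), these enter with the weights $(2,1)/((3d+7)|H|)$ and $(1,2)/((3d+10)|H|)$ respectively. Summing over $h$ gives $\ell_j=\mathrm i\nu_j+O(\eta^2)$. □

### Proof of Lemma 3.4

Put $\varepsilon=\alpha L$. By Lemma 3.2, it suffices to find a root of (7) with $|z|>1$. The $2n$ roots sum to $\operatorname{tr}(\Phi+\Psi)-n\varepsilon\le2n-n\varepsilon$, which settles the case $\varepsilon>4$.

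Let $\varepsilon\le4$ and $z=1+\rho\sigma$. It suffices to find $\sigma$ with $\operatorname{Re}\sigma>0$ for which

$$(\rho\sigma I+M_2)(\sigma I+M_1)+\varepsilon\sigma I\tag{17}$$

is singular.

*Step 1: reduction to a scalar equation.* Let $|\sigma|\le\eta$, and abbreviate $R_1=R_1(\sigma)$ and $R_2=R_2(\rho\sigma)$. For $(\xi_1,\xi_2)\in\mathbb C^2$ put

$$\mathbf x=(I+\varepsilon\sigma R_1R_2)^{-1}(\xi_1\mathbf r_1+\xi_2R_1\mathbf r_2),\qquad\mathbf y=\xi_2\mathbf r_2-\varepsilon\sigma R_2\mathbf x.$$

The inverse exists for small $\eta$, and $\mathbf x=\xi_1\mathbf r_1+R_1\mathbf y$. Suppose that

$$(\sigma+\ell_1)\xi_1=\mathbf s_1^\top\mathbf y,\qquad(\rho\sigma+\ell_2)\xi_2=-\varepsilon\sigma\,\mathbf s_2^\top\mathbf x.\tag{18}$$

Then $(\sigma I+M_1)\mathbf x=\mathbf y$ and $(\rho\sigma I+M_2)\mathbf y=-\varepsilon\sigma\mathbf x$, so (17) annihilates $\mathbf x$. Moreover, $\mathbf x=0$ forces $\mathbf y=0$ and then $\xi_1=\xi_2=0$.

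The linear system (18) has the matrix

$$\begin{bmatrix}\sigma+\ell_1+O(\varepsilon|\sigma|)&-\mathbf s_1^\top\mathbf r_2+O(\eta)\\ \varepsilon\sigma\big(\mathbf s_2^\top\mathbf r_1+O(\eta)\big)&\rho\sigma+\ell_2+O(\varepsilon|\sigma|)\end{bmatrix}.$$

Put $\beta=\varepsilon\theta$. The determinant is an analytic function

$$F(\sigma)=(\sigma+\ell_1)(\rho\sigma+\ell_2)+\beta\sigma\,(1+O(\eta)),$$

and (17) is singular at every zero of $F$.

*Step 2: the model polynomial.* The hypotheses imply $\nu_1,\nu_2>0$. Put $\nu=\rho\nu_1+\nu_2\ge|\Delta|$ and

$$F_0(\sigma)=(\sigma+\mathrm i\nu_1)(\rho\sigma+\mathrm i\nu_2)+\beta\sigma=\rho\sigma^2+(\beta+\mathrm i\nu)\sigma-\nu_1\nu_2.$$

The product of the roots is negative, so they are $\sigma_0$ and $\sigma_1=-t\bar\sigma_0$ with $t\ge1$. Their sum gives

$$\rho(t-1)\operatorname{Re}\sigma_0=\beta,\qquad\rho(t+1)\operatorname{Im}\sigma_0=-\nu.\tag{19}$$

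In particular, $\operatorname{Re}\sigma_0>0$. Since $|\sigma_1|\ge|\sigma_0+\sigma_1|/2\ge\nu_2/(2\rho)$, the product gives $|\sigma_0|\le2\nu_1\le2\eta/7$.

Define

$$U_1=|\sigma_0+\mathrm i\nu_1|,\qquad U_2=|\rho\sigma_0+\mathrm i\nu_2|,\qquad\delta=|F_0'(\sigma_0)|=\rho|\sigma_0-\sigma_1|.$$

The equation $F_0(\sigma_0)=0$, the bound $\delta\ge\rho(t-1)|\sigma_0|$ and (19) give

$$U_1U_2=\beta|\sigma_0|\le\delta\operatorname{Re}\sigma_0.\tag{20}$$

From the discriminant, $\delta^2=|\beta^2-\Delta^2+2\mathrm i\beta\nu|\ge\beta^2+\Delta^2$. We also have

$$2\rho(\sigma_0+\mathrm i\nu_1)=F_0'(\sigma_0)-\beta-\mathrm i\Delta,\qquad2(\rho\sigma_0+\mathrm i\nu_2)=F_0'(\sigma_0)-\beta+\mathrm i\Delta.$$

Therefore

$$\rho U_1\le\delta,\qquad U_2\le\delta,\qquad|U_2-\rho U_1|\le|\Delta|.\tag{21}$$

*Step 3: both factors exceed the dissipation.* Let $K_0\ge1$ be an absolute constant to be chosen below. Take $K=3K_0^2/c_0$ and $\eta_0\le c_0/(2K_0)$. We claim that

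$$U_1,U_2\ge K_0\eta^2.\tag{22}$$

We have $\nu_1\le U_1+|\sigma_0|$ and $\nu_2\le U_2+\rho|\sigma_0|$. Multiplying by $\beta$ and using (20) and (21) gives

$$\beta\nu_j\le U_j(\beta+U_j+|\Delta|),\qquad j=1,2.$$

If $\nu_j\ge c_0\eta$ and $U_j<K_0\eta^2$, it follows that $c_0\beta\eta/2\le K_0^2\eta^2(\eta^2+|\Delta|)$. This contradicts $\beta\ge0.9K\eta(|\Delta|+\eta^2)$.

It remains to treat $j=2$ under the hypothesis $\Delta\ge K\eta^2$. By (19), $\rho\operatorname{Im}\sigma_0\ge-\nu/2$, so $U_2\ge\nu_2-\nu/2=\Delta/2\ge K_0\eta^2$. This proves (22).

*Step 4: Rouché's theorem.* Let $r_0=U_1U_2/(2\delta)$. By (20) and (21),

$$r_0\le\tfrac12\operatorname{Re}\sigma_0,\qquad r_0\le\tfrac12U_1,\qquad\rho r_0\le\tfrac12U_2\le\tfrac12\delta.$$

So the disc $|\sigma-\sigma_0|\le r_0$ lies in $\{\operatorname{Re}\sigma>0,\ |\sigma|\le\eta\}$. On its boundary,

$$|F_0(\sigma)|\ge r_0(\delta-\rho r_0)\ge U_1U_2/4.$$

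On the same circle, Lemma 3.3, (20) and (22) give

$$|F(\sigma)-F_0(\sigma)|\le C\big(\eta^2U_1+\eta^2U_2+\eta^4+\eta\beta|\sigma_0|\big)\le C\Big(\frac3{K_0}+\eta\Big)U_1U_2,$$

where $C$ is absolute. Choose $K_0$ large and then $\eta_0$ small, so that $C(3/K_0+\eta_0)<1/4$. By Rouché's theorem, $F$ has a zero in the disc. □
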